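# Near-Optimal One Pass Learning with Averaged Stochastic Gradient Descent for Arbitrary Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of averaged stochastic gradient descent (ASGD) is known to be asymptotically as good as minimizing the empirical cost, provided the expected cost is smooth near its optimum or along an active manifold. For the hinge loss, neither property need hold. In this paper we remove these assumptions. For every convex Lipschitz loss, every data distribution and almost every center of the L2 regularizer, we prove that unmodified ASGD with learning rate of order $1/t$ is asymptotically normal. Its mean squared error can be brought arbitrarily close to that of the empirical optimum by choosing one constant. The usual advice to let the learning rate decay more slowly is wrong at this level of generality: there is a one-dimensional SVM on which every rate $t^{-c}$ with $0<c<1$ loses a polynomial factor, for almost every center in an interval. For expected costs with bounded curvature we locate the transition. The rate $(\log t)^q/t$, $q>0$, matches the cumulative error of the empirical optimum on all such problems if and only if $q\le1$.

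## 1 Introduction

In many prediction problems we observe independent, identically distributed samples $z_1,z_2,\dots$ and look for a parameter $\theta\in\mathbb R^N$ with small expected cost

$$\mathcal E(\theta)=E f(\theta,z)+\tfrac\lambda2\|\theta-w\|^2 .$$

Here $f$ is measurable in $z$, and convex and $L$-Lipschitz in $\theta$. We subtract $f(0,z)$ if necessary, so that the expectation exists. Examples are the binary and multiclass hinge losses with bounded features, with or without an L1 penalty. The vector $w$ is the center of the regularizer. Let $\theta^*$ minimize $\mathcal E$, and let $\theta_t^*$ minimize the corresponding empirical cost on $t$ samples.

Given a measurable rule $g(\theta,z)\in\partial f(\theta,z)$, ASGD computes

$$\theta_t=\theta_{t-1}-\gamma_t\big(g(\theta_{t-1},z_t)+\lambda(\theta_{t-1}-w)\big),\qquad \bar\theta_t=\frac1t\sum_{i=1}^t\theta_i .$$

Ruppert (1988) and Polyak and Juditsky (1992) showed that $\bar\theta_t$ and $\theta_t^*$ have the same limit law when the cost is smooth enough and $\gamma_t$ decays more slowly than $1/t$. Xu (2011) analyzed the schedule

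$$\gamma_t=\gamma_0(1+a\gamma_0t)^{-c}\tag{1}$$

and proposed $c=2/3$ for quadratic losses and $c=3/4$ for other smooth losses. Related finite sample bounds are given by Bach and Moulines (2011). Xu also observed that ASGD performs well with the hinge loss, which his theory does not cover.

The non-smooth case has since been studied under structural assumptions. Duchi and Ruan (2021) treat smooth objectives with constraints. The closest work to ours is Davis, Drusvyatskiy and Jiang (2024). They prove that averaging is optimal when the problem has a smooth active manifold and satisfies further regularity conditions, and they show that this is generic under linear perturbations of semialgebraic problems. However, the expected hinge loss need not be semialgebraic. Its kinks can be dense, and its second derivative can be a singular continuous measure.

On the negative side, Li (2024) gives an example in which a spike of the second derivative at $\theta^*$ defeats tail averaging. That paper, like Frostig et al. (2015), obtains optimality for smooth losses from a different algorithm, which uses variance reduction.

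We study ASGD itself and make no structural assumption. We only exclude a Lebesgue null set of centers $w$. Drawing $w$ once from an arbitrarily small ball around the origin avoids this set with probability one, and moves $\theta^*$ by at most the radius of the ball.

Throughout, we call a schedule *regular* if $\gamma_t\le1/\lambda$, $\gamma_t$ decreases to zero, $\gamma_t=O(\gamma_{2t})$, and

$$\alpha_t:=\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\to\alpha\in[0,2\lambda).$$

We call $\alpha$ its *index*. Schedule (1) has index $a$ if $c=1$ and index $0$ if $0<c<1$. The theory of Polyak and Juditsky concerns index $0$, for which $t\gamma_t\to\infty$. We write $\Delta_t=\theta_t-\theta^*$.

Section 2 gives the limit law for general losses. Section 3 shows that every schedule of index $0$ can fail. Section 4 finds the threshold under bounded curvature, and Section 5 concludes. The longer proofs are in the Appendix.

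## 2 Non-smooth Loss

The Hessian $H$ of $\mathcal E$ at $\theta^*$ may not exist, but there is a substitute for its inverse. The map $w\mapsto\theta^*$ is 1-Lipschitz and is the gradient of a convex function. Hence

$$J=\lambda^{-1}\,\partial\theta^*/\partial w$$

exists for almost every $w$ and is symmetric, with eigenvalues $\mu_k\in[0,1/\lambda]$. It equals $H^{-1}$ in the smooth case, and it may be singular in general. Let $S$ be the covariance of $g(\theta^*,z)$.

**Theorem 1** *For every convex Lipschitz loss and every data distribution, the following holds for almost every $w$. Take any initial point, any subgradient rule and any regular schedule of index $\alpha>0$. Then*

$$\sqrt t\,(\theta_t^*-\theta^*)\quad\text{and}\quad\sqrt t\,(\bar\theta_t-\theta_t^*)$$

*converge jointly, in distribution and with their second moments, to independent centered Gaussian vectors with covariances $JSJ$ and $\Xi$. In an orthonormal eigenbasis of $J$,*

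$$\Xi_{kl}=\frac{\alpha\,\mu_k^2\mu_l^2}{\mu_k+\mu_l-\alpha\mu_k\mu_l}\,S_{kl},$$

*with $\Xi_{kl}=0$ when $\mu_k\mu_l=0$.*

**Corollary 2** *Under the same conditions,*

$$\lim_{t\to\infty} tE\|\bar\theta_t-\theta^*\|^2\le\frac{2\lambda}{2\lambda-\alpha}\,\lim_{t\to\infty} tE\|\theta_t^*-\theta^*\|^2 .$$

**Proof** We have $(JSJ+\Xi)_{kk}=2\mu_k^2S_{kk}/(2-\alpha\mu_k)$ and $\mu_k\le1/\lambda$. ∎

For example, schedule (1) with $\gamma_0\le1/\lambda$, $c=1$ and $a=\lambda/10$ is asymptotically within a factor $20/19$ of the empirical optimum. This choice uses no knowledge of the distribution.

When $\mathcal E$ is twice differentiable at $\theta^*$, normality for rates of order $1/t$ is classical (Fabian, 1968). Alexandrov's theorem does not reduce Theorem 1 to that case. It gives a Hessian at almost every *parameter*, whereas a set of centers of positive measure can place $\theta^*$ in the exceptional set. Near a kink, the expected subgradients visited by SGD do not even tend to zero.

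The main step is to show that a linear relation nevertheless holds on average.

**Lemma 3** *Let $\bar g(\theta)=Eg(\theta,z)+\lambda(\theta-w)$. Under the conditions of Theorem 1,*

$$E\Big\|\sum_{i<t}\big(\Delta_i-J\bar g(\theta_i)\big)\Big\|^2=o(t).$$

The proof works with the convex conjugate $\Psi$ of the cost, whose gradient maps each subgradient back to its iterate. We need to exchange $\nabla\Psi$ with the time average. The error in doing so is the derivative of a Jensen gap of $\Psi$. This gap is nonnegative and of order $1/t$, so its derivative is $o(t^{-1/2})$ as soon as its second derivative is $o(1)$. This is the idea behind the inequality of Glaeser (1963).

To control the second derivative, we average the subgradients over short windows and perturb them slightly. They then become typical points of a thin neighborhood determined by a level set of the cost. We prove a Lebesgue differentiation theorem for these neighborhoods. Its covering argument is in the spirit of those for Macbeath regions (Ewald, Larman and Rogers, 1970) and for sections of convex functions (Caffarelli and Gutiérrez, 1996). The windows and perturbations occur only in the analysis.

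## 3 Slowly Decaying Learning Rates

Corollary 2 suggests taking $\alpha=0$, as one does for smooth costs. The next result shows that this can destroy even the order of convergence.

**Theorem 4** *Consider the one-dimensional SVM $f(\theta,x)=\max(0,1-\theta x)$ with $x\in[0,1]$ and $\lambda=1$. In both statements below, the distribution of $x$ is such that $\mathcal E'$ is $\frac32$-Lipschitz.*

*(a) For every regular schedule of index $0$ there is a distribution such that, for almost every $w\in(1,2)$,*
$$\limsup_{t\to\infty} tE(\bar\theta_t-\theta^*)^2=\infty .$$

*(b) There is a single distribution for which the following holds for almost every $w\in(1,2)$ and every regular schedule. If $\gamma_t$ is given by (1) with $0<c<1$, then*
$$E(\bar\theta_t-\theta^*)^2\ge t^{-c}/\log^2t\quad\text{for infinitely many }t .$$
*If $\gamma_t=(\log t)^q/t$ for large $t$, with $q>1$, then*
$$\frac1{\log T}\sum_{t\le T}E(\bar\theta_t-\theta^*)^2\to\infty .$$

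The empirical optimum has error $O(1/t)$ in these examples, and SGD without averaging has error $O(\gamma_t)$. So for $c<1$ there are infinitely many times at which averaging gains at most a logarithmic factor. Since the failure holds for almost every center in an interval, perturbing the center does not remove it.

**Corollary 5** *A regular schedule gives $E\|\bar\theta_t-\theta^*\|^2=O(1/t)$ for every convex Lipschitz loss, every distribution and almost every $w$ if and only if its index is positive.*

**Proof** Combine Corollary 2 with Theorem 4(a), multiplying the loss of the example by $\lambda$. ∎

## 4 Bounded Curvature

By Theorem 4(a), no schedule of index $0$ is safe at all sample sizes. It can still be exactly optimal at most sample sizes. To measure this we use the cumulative error. For the empirical optimum and almost every $w$, it is

$$\sum_{t\le T}E\|\theta_t^*-\theta^*\|^2=(\mathrm{tr}(JSJ)+o(1))\log T .$$

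**Theorem 6** *Suppose that $\nabla\mathcal E$ exists and is Lipschitz. The individual losses may be non-smooth. Fix a regular schedule of index $0$ with $t\gamma_t=O(\log t)$. Then for almost every $w$,*

$$\sum_{t\le T}E\|\bar\theta_t-\theta_t^*\|^2=o(\log T).$$

In particular, $tE\|\bar\theta_t-\theta_t^*\|^2\to0$ along a set of times of logarithmic density one. By the Cauchy–Schwarz inequality, the cumulative expected test costs of $\bar\theta_t$ and $\theta_t^*$ also differ by $o(\log T)$. Theorem 4(b) shows that the power of the logarithm cannot be increased.

The logarithm has a simple origin. SGD explores a neighborhood of radius $\sqrt{\gamma_t}$. If $b$ is the relative deviation of $\nabla\mathcal E$ from an affine map at this scale, averaging incurs an additional squared error of about $\gamma_tb^2$. For a Lipschitz map, $b^2$ is summable over dyadic scales at almost every point (Dorronsoro, 1985). About $\log t$ scales have been visited by time $t$, so $b^2$ is typically $o(1/\log t)$.

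## 5 Conclusion

ASGD needs no smoothness to come arbitrarily close to the empirical optimum in one pass, for almost every center of the regularizer. When nothing is known about the regularity of the expected cost, one should use (1) with $c=1$ and with $a$ a small fraction of $\lambda$.

Theorem 1 is asymptotic, and it concerns the parameters. At a kink, the test cost of a uniform average can be of order $(\log t)/t$ (Rakhlin, Shamir and Sridharan, 2012). We do not know what replaces the threshold of Theorem 6 when the curvature is unbounded.

## Appendix A. Proofs

By rescaling the parameter and the cost, we may assume $L=\lambda=1$. Define

$$F(\theta)=Ef(\theta,z)+\tfrac12\|\theta\|^2,\qquad \Psi(u)=\max_\theta\{\langle u,\theta\rangle-F(\theta)\},\qquad \Phi=\nabla\Psi .$$

Then $\Phi$ is 1-Lipschitz, $\theta^*=\Phi(w)$ and $J=\nabla\Phi(w)$. Let

$$\Gamma_u(\theta)=F(\theta)+\Psi(u)-\langle u,\theta\rangle .$$

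This function is convex in each of $u$ and $\theta$. It vanishes exactly when $u\in\partial F(\theta)$, which is equivalent to $\theta=\Phi(u)$. It satisfies

$$\Gamma_u(\theta)\ge\tfrac12\|\theta-\Phi(u)\|^2,\tag{2}$$

$$\Gamma_u(\theta)-\Gamma_u(\theta')=\Gamma_v(\theta)-\Gamma_v(\theta')-\langle u-v,\theta-\theta'\rangle .\tag{3}$$

Put $G(\theta)=Eg(\theta,z)+\theta\in\partial F(\theta)$ and $G_i=G(\theta_i)$. The update reads

$$\theta_t=\theta_{t-1}-\gamma_t(G_{t-1}-w+\xi_t),$$

where the $\xi_t$ are martingale differences with $\|\xi_t\|\le2$. Let $\xi_t^*=g(\theta^*,z_t)-Eg(\theta^*,z)$. Summation by parts gives

$$\sum_{i=s}^{t-1}(G_i-w)=-\sum_{i=s+1}^t\xi_i+\frac{\Delta_s}{\gamma_s}-\frac{\Delta_t}{\gamma_t}+\sum_{i=s}^{t-1}\alpha_i\Delta_i .\tag{4}$$

Constants $C$ may depend on the problem, on $w$, on $\theta_0$ and on the schedule.

### A.1 Preliminary lemmas

**Lemma 7** *For a regular schedule, the iterates are bounded and $E\|\Delta_t\|^4\le C\gamma_t^2$, uniformly for $w$ in bounded sets.*

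**Proof** Since $\theta_t-w=(1-\gamma_t)(\theta_{t-1}-w)-\gamma_tg(\theta_{t-1},z_t)$, we have $\|\theta_t-w\|\le\max(1,\|\theta_0-w\|)$. Let $X_t=\|\Delta_t\|^2$. Strong convexity and boundedness give

$$E(X_t-X_{t-1}\mid\theta_{t-1})\le-2\gamma_tX_{t-1}+C\gamma_t^2,\qquad (X_t-X_{t-1})^2\le C\gamma_t^2X_{t-1}+C\gamma_t^4 .$$

Also $\gamma_{t-1}/\gamma_t=1+(\alpha+o(1))\gamma_t$ with $\alpha<2$. By induction, $EX_t\le C\gamma_t$. It follows that $EX_t^2\le(1-4\gamma_t)EX_{t-1}^2+C\gamma_t^3$, and a second induction gives the claim. ∎

The next lemma is a version of the usual expansion for convex M-estimators (Niemiro, 1992) that allows kinks.

**Lemma 8** *If $\Phi$ is differentiable at $w$, then $E\|J(\xi_t-\xi_t^*)\|^2\to0$, and in $L^2$,*

$$\theta_t^*-\theta^*=-\frac1t\sum_{i\le t}J\xi_i^*+o(t^{-1/2}).$$

**Proof** The map $\Phi$ is constant on the convex set $\partial F(\theta^*)$, which contains $w$. Hence $J$ annihilates $\partial F(\theta^*)-w$. For $e$ in the range of $J$, the directional derivatives therefore satisfy

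$$E\big[f'(\theta^*,z;e)+f'(\theta^*,z;-e)\big]=F'(\theta^*;e)+F'(\theta^*;-e)=0 .$$

The integrand is nonnegative, so $J\partial f(\theta^*,z)$ is a single point almost surely. Upper semicontinuity of subdifferentials and dominated convergence give $E\|J(g(\theta,z)-g(\theta^*,z))\|^2\to0$ as $\theta\to\theta^*$. This proves the first claim.

Subdifferentiation commutes with expectation (Rockafellar and Wets, 1982). So there is a measurable $s(z)\in\partial f(\theta^*,z)$ with $Es=w-\theta^*$. Put $\zeta=t^{-1}\sum_{i\le t}s(z_i)-Es$ and $\Delta=\theta-\theta^*$. Let $D(\theta)$ and $\hat D(\theta)$ be the expectation and the sample mean of

$$f(\theta,z)-f(\theta^*,z)-\langle s(z),\Delta\rangle\in[0,2\|\Delta\|].$$

Then $\theta_t^*$ minimizes $\langle\zeta,\Delta\rangle+\frac12\|\Delta\|^2+\hat D(\theta)$, and $y=\Phi(w-\zeta)$ minimizes the same expression with $D$ in place of $\hat D$. Both points are within $\|\zeta\|$ of $\theta^*$. Comparison with $\theta^*$ shows that $\hat D(\theta_t^*)$ and $D(y)$ are at most $\|\zeta\|^2/2$.

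Fix $\eta\in(0,\frac12)$. Bernstein's inequality on a $t^{-2}$-net shows that, with probability tending to one,

$$|\hat D-D|\le\eta D+t^{-6/5}\qquad\text{throughout }\{\|\Delta\|\le t^{-2/5}\}.$$

By strong convexity, $\|\theta_t^*-y\|^2\le C\eta\|\zeta\|^2+Ct^{-6/5}$ with probability tending to one. Since $\eta$ is arbitrary, $\theta_t^*-\theta^*=-J\zeta+o_P(t^{-1/2})$. Finally, $J\zeta=t^{-1}\sum_iJ\xi_i^*$ almost surely, and $E\|\zeta\|^4=O(t^{-2})$ gives convergence in $L^2$. ∎

### A.2 Differentiation along level sets

Fix $M\ge1$ and $r\in(0,1]$. For $\epsilon>0$, let $K(u,\epsilon)=\{\theta:\Gamma_u(\theta)\le\epsilon\}$, which is a convex body. Define the norm

$$|p|_{u,\epsilon}=\max\Big\{\frac{\|p\|}r,\ \frac1\epsilon\max_{x,x'\in K(u,\epsilon)}\langle p,x-x'\rangle\Big\},$$

and let $B(u,\epsilon)$ be its unit ball. Shrinking $\theta$ towards $\Phi(u)$ by a factor reduces $\Gamma_u(\theta)$ by at least that factor. Hence $|p|_{u,\epsilon}$ is nonincreasing in $\epsilon$, and

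$$|\langle p,\theta-\Phi(u)\rangle|\le|p|_{u,\epsilon}\,(\Gamma_u(\theta)+\epsilon).\tag{5}$$

Define the closed set

$$\mathcal N(w,\epsilon)=\big\{u:\ \|u-w\|\le Mr,\quad \Gamma_u\le M(\Gamma_w+\epsilon),\quad \Gamma_w\le M(\Gamma_u+\epsilon)\big\},$$

where the last two inequalities are required at every $\theta$. The relation $u\in\mathcal N(w,\epsilon)$ is symmetric in $u$ and $w$. It implies $K(w,\epsilon)\subset K(u,2M\epsilon)$. Together with (2) and (3), this gives

$$|\cdot|_{w,\epsilon}\le2M|\cdot|_{u,\epsilon},\qquad|u-w|_{w,\epsilon}\le3M,\qquad\|\Phi(u)-\Phi(w)\|^2\le2M\epsilon .\tag{6}$$

From now on $\epsilon$ and $r$ are reciprocals of integers. For a locally bounded Borel function $h$ with values in a Euclidean space, let

$$\omega_{r,M}h(w)=\limsup_{\epsilon\to0}\frac1{\operatorname{vol}B(w,\epsilon)}\int_{\mathcal N(w,\epsilon)}\|h(u)-h(w)\|\,du .$$

**Lemma 9** *Fix $M$.*

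*(a) For almost every $w$, $\inf_r\omega_{r,M}h(w)=0$.*

*(b) If $h=h_0\circ\Phi$ with $h_0$ locally bounded and Borel, then for almost every $w$, $\omega_{r,M}h(w)=0$ for all $r$.*

**Proof** We first prove a maximal inequality. Fix $r$, an integrable $\psi\ge0$ and $\eta>0$. Let $X$ be the set of $w$ for which some $\epsilon(w)$ satisfies

$$\int_{\mathcal N(w,\epsilon(w))}\psi>\eta\operatorname{vol}B(w,\epsilon(w)).$$

Go through the levels $\epsilon=1,\frac12,\frac13,\dots$. At each level choose a maximal family of these sets $\mathcal N(w,\epsilon(w))$ that are disjoint from each other and from all sets chosen earlier. The chosen sets $\mathcal N(w_j,\epsilon_j)$ have positive volume, so there are countably many.

For $w\in X$, the set $\mathcal N(w,\epsilon(w))$ shares a point $u$ with a chosen set for which $\epsilon_j\ge\epsilon(w)$. By (6) and monotonicity in $\epsilon$,

$$|w-w_j|_{w_j,\epsilon_j}\le2M|w-u|_{u,\epsilon_j}+3M\le2M|w-u|_{u,\epsilon(w)}+3M\le9M^2 .$$

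Thus the outer measure of $X$ is at most

$$(9M^2)^N\sum_j\operatorname{vol}B(w_j,\epsilon_j)\le(9M^2)^N\eta^{-1}\int\psi .\tag{7}$$

The constant does not depend on $r$.

Restrict $w$ to a closed ball, and let $W$ be the concentric closed ball whose radius is larger by $M$. Choose continuous $h_n$ with $\int_W\|h-h_n\|\le4^{-n}$. Choose $r_n$ so that $h_n$ varies by at most $2^{-n}$ over distances $Mr_n$ in $W$.

Apply (7) with $r=r_n$, $\psi=\|h-h_n\|1_W$ and $\eta=2^{-n}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $w$ and all large $n$, both $\psi(w)$ and all the normalized integrals of $\psi$ at $w$ are at most $2^{-n}$. By (6), $\operatorname{vol}\mathcal N\le(3M)^N\operatorname{vol}B$. Hence $\omega_{r_n,M}h(w)=O(2^{-n})$, which proves (a).

For (b), take $h_n$ to be a continuous function of $\Phi$. This is possible because the image under $\Phi$ of Lebesgue measure on $W$ is a finite Borel measure. The last bound in (6) gives $\omega_{r,M}h_n=0$ for every $r$, so the same argument applies with $r$ fixed. ∎

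### A.3 Proof of Lemma 3

**Choice of $w$.** Let $\iota(u)$ be the largest radius, at most 1, of a closed ball around $u$ in the affine hull of $\partial F(\Phi(u))$ that is contained in $\partial F(\Phi(u))$. This is a Borel function.

Drusvyatskiy and Lewis (2011) proved that for a convex function $F$ and almost every $u$, any minimizer $x$ of $F-\langle u,\cdot\rangle$ has $u$ in the relative interior of $\partial F(x)$. Thus $\iota>0$ almost everywhere.

We fix $w$ with the following properties. They hold almost everywhere and depend only on $F$.

- $\Phi$ is differentiable at $w$, and $\iota(w)>0$.
- For every integer $M$, Lemma 9(a) holds for $h=(\nabla\Phi,\iota)$.
- For every integer $M$ and every rational vector $e$, Lemma 9(b) holds for $h_0(\theta)=F'(\theta;e)$, the support function of $\partial F(\theta)$.

Let $\epsilon=1/t$, and let $j$ be uniform on the integers of $[\lfloor t/2\rfloor,t)$, independently of the data. Since $\alpha>0$, we have $\gamma_i\asymp\epsilon$ for $\lfloor t/2\rfloor\le i\le2t$.

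Fix $\delta\in(0,1)$. We will choose $r$ depending on $\delta$ and then let $t\to\infty$. The constants $C$ do not depend on $\delta$ or $r$, and all estimates are for sufficiently large $t$.

Put $m=r^{-2}$. Write $[\,\cdot\,]$ for the average over the window $i=j,\dots,j+m-1$. Let $U$ be uniform on $\frac12B(w,\epsilon)$, independently of everything else, and define

$$V=[G_i],\qquad u_i=(1-\delta)G_i+\delta(w+U),\qquad u=[u_i].$$

The symbol $E$ averages over the data, $j$ and $U$. The symbol $E'$ averages over $j$ and $U$ only.

**Step 1: bounds on $V$.** For fixed $x\in K(w,\epsilon)$ and a deterministic index $i$, the update gives

$$2E\langle G_i-w,\theta_i-x\rangle\le\gamma_{i+1}^{-1}\big(E\|\theta_i-x\|^2-E\|\theta_{i+1}-x\|^2\big)+C\gamma_{i+1}.$$

By (2) and Lemma 7, $E\|\theta_i-x\|^2\le C\epsilon$ on $[\lfloor t/2\rfloor,2t]$. Summation by parts shows that the right side sums to at most $C$ over any subinterval of this range. Moreover, by (3),

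$$\langle G_i-w,\theta_i-x\rangle=\Gamma_{G_i}(x)+\Gamma_w(\theta_i)-\Gamma_w(x).$$

Hence, for $i=j+k$ with any fixed $0\le k\le m$,

$$E\,\Gamma_{G_i}(x)+E\,\Gamma_w(\theta_i)\le C\epsilon\qquad\text{for all }x\in K(w,\epsilon).\tag{8}$$

By (3) and (8), $E|\langle G_i-w,b\rangle|\le C\epsilon$ for every $b\in K(w,\epsilon)-K(w,\epsilon)$. Choose $N$ such vectors with maximal determinant. By Cramer's rule, every other such vector is a combination of them with coefficients in $[-1,1]$. Therefore $E\max_b\langle G_i-w,b\rangle\le C\epsilon$.

Next let $P$ be the orthogonal projection onto the span of $\partial F(\theta^*)-w$. The subgradient inequality gives $\Gamma_w(\theta_i)\ge\iota(w)\|P\Delta_i\|$, so $E\|P\Delta_i\|\le C\epsilon$. Applying (4) to the window gives

$$E\|P(V-w)\|\le C/\sqrt m=Cr .$$

By upper semicontinuity, $\operatorname{dist}(G_i,\partial F(\theta^*))\to0$ in probability. The $G_i$ are bounded, so $E\|(I-P)(V-w)\|\to0$. Combining these estimates and using convexity,

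$$E|V-w|_{w,\epsilon}\le C,\qquad E\,\Gamma_V(\theta^*)\le C\epsilon .\tag{9}$$

**Step 2: $u$ is a typical point.** By (5),

$$\Gamma_{w+U}(\theta^*)=\sup_\theta\{\langle U,\theta-\theta^*\rangle-\Gamma_w(\theta)\}\le\epsilon/2 .$$

By (3) and (5), it follows that $\Gamma_{w+U}\le2(\Gamma_w+\epsilon)$. Since $\Gamma_{G_i}(\theta_i)=0$, convexity in the subscript gives

$$E\,\Gamma_u(\theta^*)\le C\epsilon,\qquad E\,[\Gamma_{u_i}(\theta_i)]\le C\delta\epsilon .\tag{10}$$

Let $\mathcal A$ be the event that $|V-w|_{w,\epsilon}\le1/\delta$ and $\Gamma_V(\theta^*)\le\epsilon/\delta$. It does not depend on $U$, and it has probability at least $1-C\delta$ by (9). On $\mathcal A$, (3) and (5) give, for every $\theta$,

$$\Gamma_u(\theta)\le\Gamma_w(\theta)+\epsilon/\delta+(\Gamma_w(\theta)+\epsilon)/\delta .$$

They also give

$$\begin{aligned}\Gamma_u(\theta)\ge\Gamma_u(\theta)-\Gamma_u(\theta^*)&=(1-\delta)\big(\Gamma_V(\theta)-\Gamma_V(\theta^*)\big)+\delta\big(\Gamma_w(\theta)-\langle U,\theta-\theta^*\rangle\big)\\&\ge-\epsilon/\delta+\tfrac\delta2(\Gamma_w(\theta)-\epsilon).\end{aligned}$$

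Since $\Phi$ is 1-Lipschitz, (2) implies $\Gamma_{v+p}\le2\Gamma_v+\|p\|^2$ for all $v$ and $p$. Put $\sigma=\sqrt{\epsilon/\delta}$, which is at most $r$ for large $t$. We conclude that there is an integer $M$, depending only on $\delta$, such that

$$u+p\in\mathcal N(w,\epsilon)\qquad\text{on }\mathcal A,\text{ whenever }\|p\|\le\sigma .$$

Given the data and $j$, the density of $u+p$ is at most $(2/\delta)^N/\operatorname{vol}B(w,\epsilon)$. We now choose $r$ such that $(2/\delta)^N\omega_{r,M}h(w)\le\delta$ for $h=(\nabla\Phi,\iota)$. Then

$$\sup_{\|p\|\le\sigma}E\|\nabla\Phi(u+p)-J\|\le C\delta,\qquad \Pr\big(\iota(u)<\iota(w)/2\big)\le C\delta .\tag{11}$$

By Lemma 9(b) and the same density bound, the support function of $\partial F(\Phi(u))$ in each rational direction converges in probability, on $\mathcal A$, to that of $\partial F(\theta^*)$. These sets are uniformly bounded. Hence their Hausdorff distance tends to zero in probability on $\mathcal A$.

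**Step 3: $\Phi(u)$ is close to $\theta_j$.** Write $y=\Phi(u)$, and work on the event $\mathcal A\cap\{\iota(u)\ge\iota(w)/2\}$.

The distance from $G_i$ to $\partial F(\theta^*)$ tends to zero in probability. So does the distance from $w+U$, because $U$ is bounded and $\Gamma_{w+U}(\theta^*)\le\epsilon/2$. By convexity the same holds for $u_i$. Let $k_i$ be the point of $\partial F(y)$ nearest to $u_i$. By Step 2,

$$\eta:=\max_{j\le i<j+m}\|u_i-k_i\|\to0\quad\text{in probability}.$$

Since $\Phi(k_i)=y$, (2) and (3) give

$$\tfrac12\|\theta_i-y\|^2\le\Gamma_{k_i}(\theta_i)\le\Gamma_{u_i}(\theta_i)+\langle u_i-k_i,\theta_i-y\rangle .$$

Within the window, $\|\theta_i-\theta_j\|\le Cm\epsilon$. Averaging over the window gives

$$\tfrac12\big[\|\theta_i-y\|^2\big]\le[\Gamma_{u_i}(\theta_i)]+Cm\eta\epsilon+\langle u-[k_i],\theta_j-y\rangle .$$

The vector $p=u-[k_i]$ has norm at most $\eta$ and is parallel to the affine hull of $\partial F(y)$. If $p\ne0$, then $u+\iota(u)p/\|p\|\in\partial F(y)$. The subgradient inequality therefore gives

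$$\langle p,\theta_j-y\rangle\le\frac\eta{\iota(u)}\Gamma_u(\theta_j)\le\frac{2M\eta}{\iota(w)}(\Gamma_w(\theta_j)+\epsilon)=o_P(\epsilon),$$

where the last step uses (8). Thus, outside an event of probability at most $C\delta$,

$$\|\theta_j-y\|^2\le4[\Gamma_{u_i}(\theta_i)]+o_P(\epsilon).$$

Without any restriction, $E\|\theta_j-y\|^2\le C\epsilon$ by (2), (10) and Lemma 7. We use the Cauchy–Schwarz inequality on the exceptional events and (10) elsewhere, and obtain

$$E\|\theta_j-\Phi(u)\|\le C\sqrt{\delta\epsilon}.\tag{12}$$

**Step 4: $\Phi$ commutes with the average.** Let $\bar u=E'u=w+(1-\delta)(E'V-w)$. We have $E'V=E'G_j+O(m/t)$. By (4) and Lemma 7, $E\|E'V-w\|^2\le C\epsilon$.

Let $e$ be a coordinate vector or its negative. For almost every value of $u$,

$$\Psi(u+\sigma e)=\Psi(u)+\sigma\langle e,\Phi(u)\rangle+\sigma^2\int_0^1(1-s)\,e^T\nabla\Phi(u+s\sigma e)\,e\,ds .$$

Since $\Phi$ is Lipschitz and differentiable at $w$,

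$$\Psi(\bar u+\sigma e)=\Psi(\bar u)+\sigma\langle e,\Phi(\bar u)\rangle+\tfrac12\sigma^2e^TJe+o(\epsilon)\quad\text{in }L^1 .$$

Jensen's inequality gives $\Psi(\bar u+\sigma e)\le E'\Psi(u+\sigma e)$. Also

$$E'\Psi(u)-\Psi(\bar u)=E'\Gamma_u(\theta^*)-\Gamma_{\bar u}(\theta^*)\le E'\Gamma_u(\theta^*).$$

Together these yield

$$\sigma\langle e,\Phi(\bar u)-E'\Phi(u)\rangle\le E'\Gamma_u(\theta^*)+\sigma^2\int_0^1E'\|\nabla\Phi(u+s\sigma e)-J\|\,ds+o(\epsilon).$$

Use this for all $2N$ choices of $e$. By (10) and (11),

$$E\|\Phi(\bar u)-E'\Phi(u)\|\le C\epsilon/\sigma+C\delta\sigma\le C\sqrt{\delta\epsilon}.\tag{13}$$

Finally, $\Phi(\bar u)=\theta^*+(1-\delta)J(E'G_j-w)+o(\sqrt\epsilon)$ in $L^1$. With (12) and (13), this gives

$$\limsup_{t\to\infty}\sqrt t\,E\big\|E'\big(\Delta_j-J(G_j-w)\big)\big\|\le C\sqrt\delta .$$

Since $\delta$ is arbitrary, the sum of $\Delta_i-J(G_i-w)$ over $[\lfloor t/2\rfloor,t)$ is $o(\sqrt t)$ in $L^1$. It is $O(\sqrt t)$ in $L^4$ by (4) and Lemma 7, so it is $o(\sqrt t)$ in $L^2$. Summing over the blocks obtained by repeatedly halving $t$ proves the lemma. ∎

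### A.4 Proof of Theorem 1

Let $T_t=\sum_{i<t}\Delta_i$ and $Y_t=\sum_{i\le t}\xi_i^*$. Note that $\bar\theta_t-\theta^*=T_t/t+O(1/t)$. Lemmas 3, 7 and 8 and identity (4) give, in $L^2$,

$$T_t=-JY_t+\alpha J(T_t-t\Delta_t)+o(\sqrt t).$$

Consider coordinate $k$ in an eigenbasis of $J$. If $\mu_k=0$, then $T_{t,k}=o(\sqrt t)$, and we put $h_k=0$. Otherwise let $\kappa_k=1/(\alpha\mu_k)>\frac12$. Since $\Delta_t=T_{t+1}-T_t$,

$$T_{t+1,k}=\Big(1+\frac{1-\kappa_k}t\Big)T_{t,k}-\frac{Y_{t,k}}{\alpha t}+o(t^{-1/2}).$$

For large $s$, the product of the coefficients from time $s$ to time $t$ is $(t/s)^{1-\kappa_k}(1+O(1/s))$. Because $\kappa_k>\frac12$, the initial value and the error terms contribute $o(\sqrt t)$. Hence

$$T_{t,k}=-\sum_{i\le t}h_k(i/t)\,\xi_{i,k}^*+o(\sqrt t),\qquad h_k(x)=\frac1\alpha\int_x^1s^{\kappa_k-2}\,ds .$$

The function $h_k$ is monotone and square integrable on $(0,1)$. For $\mu_k,\mu_l>0$, direct integration gives

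$$\int_0^1h_k=\mu_k,\qquad\int_0^1h_kh_l=\frac{\kappa_k^{-1}+\kappa_l^{-1}}{\alpha^2(\kappa_k+\kappa_l-1)}=\mu_k\mu_l+\frac{\alpha\mu_k^2\mu_l^2}{\mu_k+\mu_l-\alpha\mu_k\mu_l}.$$

By Lemma 8, up to errors that vanish in $L^2$, the two vectors in the theorem are weighted sums of the bounded independent vectors $-\xi_i^*/\sqrt t$. In coordinate $k$ their weights are $\mu_k$ and $h_k(i/t)-\mu_k$. The Lindeberg theorem gives joint normality with the stated covariances. The cross covariance vanishes because $\int_0^1(h_k-\mu_k)=0$. ∎

### A.5 Proof of Theorem 4

**Construction.** Let $r_0=1$, $n_k=2k^4$ and $r_k=r_{k-1}/n_k$. Let $R_k$ have period $r_k$, with value $+1$ on $[0,r_k/2)$ and $-1$ on $[r_k/2,r_k)$. Under Lebesgue measure on $[1,2]$, the $R_k$ are independent uniform signs.

Take $\delta_k\in(0,1]$ with $\sum\delta_k^2<\infty$ and $\delta_k\ge1/k$ for large $k$. Put $Q=\sum_k\delta_kR_k$, and let $Q_k$ denote its partial sums. Let $1/x$ have density $y(2+\sin Q(y))/6$ on $[1,2]$. This accounts for mass at most $3/4$, and we put the remaining mass at $x=0$. Then $G'=1+(2+\sin Q)/6$ on $[1,2]$ and $G'=1$ elsewhere.

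So $G$ is bi-Lipschitz, and $w\in(1,2)$ implies $\theta^*\in(1,2)$. It suffices to consider almost every $\theta^*\in(1,2)$.

Let $I_k$ be the cell of the grid $\frac12r_{k-1}\mathbb Z$ that contains $\theta^*$. The function $Q_{k-1}$ is constant on $I_k$. On each cell of the grid $r_{k+1}\mathbb Z$, the mean of $\sin Q$ is

$$(\sin Q_{k-1}\cos\delta_k+R_k\cos Q_{k-1}\sin\delta_k)\prod_{l>k}\cos\delta_l .$$

Let $\tau_k(\theta)=\operatorname{dist}(\theta,r_k\mathbb Z)$, which is a primitive of $R_k$. Integrating $G'$ gives, for $\theta\in I_k$,

$$G(\theta)-w=A_k(\theta-\theta^*)+\beta_k\big(\tau_k(\theta)-\tau_k(\theta^*)\big)+O(r_{k+1}),\tag{14}$$

where $A_k\in[1,\frac32]$ and $\beta_k=\frac16\cos Q_{k-1}(\theta^*)\sin\delta_k\prod_{l>k}\cos\delta_l$.

Almost every $\theta^*$ has the following three properties.

1. $|\beta_k|\asymp\delta_k$ as $k\to\infty$. Indeed, $Q$ converges almost everywhere and its law has no atoms, so $\cos Q(\theta^*)\ne0$.
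2. For large $k$, the distance from $\theta^*$ to the ends of $I_k$ is at least $k^2r_k$. This follows from the Borel–Cantelli lemma.
3. For rational $b\in(0,1)$, call $k$ *$b$-good* if $\lfloor\theta^*/r_{k+1}\rfloor \bmod n_{k+1}$ is at most $bn_{k+1}-1$. This implies $\tau_k(\theta^*)\le br_k$. These events are independent, with probabilities tending to $b$. So the $b$-good indices have density $b$, and they meet any one prescribed infinite set infinitely often.

**A lower bound on the bias.** The variance of $g(\theta,x)$ is bounded below near $\theta^*$. Hence, for large $i$,

$$E\Delta_i^2\ge(1-3\gamma_i)E\Delta_{i-1}^2+\gamma_i^2/C .$$

This gives $E\Delta_i^2\ge\gamma_i/C$. By Lemma 7 and Hölder's inequality, $E|\Delta_i|\ge\sqrt{\gamma_i}/C$.

We have $\tau_k(\theta_i)\ge|\Delta_i|-2\Delta_i^2/r_k-\tau_k(\theta^*)$. So for $b$-good $k$,

$$E\tau_k(\theta_i)-\tau_k(\theta^*)\ge\sqrt{\gamma_i}/C-C\gamma_i/r_k-2br_k .$$

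Let $t_k$ be the first time at which $\gamma_t\le(b'r_k)^2$. Choose $b'\in(0,1)$ small, and then $b$ small. By regularity, for $t_k\le i\le4t_k$ we have $\gamma_i\asymp r_k^2$, and the right side above is at least a positive constant times $r_k$.

Now take $t\in[t_k,2t_k]$, and average the expectation of (14) at $\theta_i$ over $t\le i<2t$. Iterates outside $I_k$ cause an error of at most

$$CE\big(|\Delta_i|\,1\{|\Delta_i|\ge k^2r_k\}\big)=O(r_k/k^2).$$

Both this error and $r_{k+1}$ are $o(\delta_kr_k)$. By (4) and Lemma 7, the averaged left side is $O(r_k/(t\gamma_t))$. This is also $o(\delta_kr_k)$, provided $\delta_k^2t_k\gamma_{t_k}\ge1$.

Hence the average of $E\Delta_i$ has absolute value at least $\delta_kr_k/C$. The average of $\theta_i$ over the block is $2\bar\theta_{2t}-\bar\theta_t+O(1/t)$. We conclude that for every large $b$-good $k$ with $\delta_k^2t_k\gamma_{t_k}\ge1$,

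$$E(\bar\theta_t-\theta^*)^2+E(\bar\theta_{2t}-\theta^*)^2\ge\delta_k^2\gamma_t/C\qquad(t_k\le t\le2t_k).\tag{15}$$

**Part (a).** Since $t\gamma_t\to\infty$, we can choose $k_1<k_2<\cdots$ such that $t\gamma_t\ge n^3$ whenever $\gamma_t\le r_{k_n}^2$. Let $\delta_{k_n}=1/n$, and let $\delta_k=1/k$ for all other $k$. Infinitely many $k_n$ are $b$-good. For these, the right side of (15) is at least $n/(Ct)$.

**Part (b).** Let $\delta_k=1/(\sqrt k\log(k+2))$. For both families of schedules, $\log t_k\asymp k\log k$ and $\delta_k^2t_k\gamma_{t_k}\to\infty$. The first claim follows from (15), because $\delta_k^2\log^2t_k\to\infty$.

For the second claim, let $K$ be the largest $k$ with $4t_k\le T$, so that $\log T\asymp K\log K$. The intervals $[t_k,4t_k]$ are eventually disjoint. Sum (15) over $t$ and over the $b$-good $k\in[K/2,K]$. This bounds the cumulative error below by $K^q/(C\log^2K)$, which grows faster than $\log T$ when $q>1$. ∎

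### A.6 Proof of Theorem 6

Let $\Lambda$ be the Lipschitz constant of $G=\nabla F$. We need two estimates.

**Continuity of the noise.** Fix $x$ and $\theta$, and let $\ell=\|\theta-x\|$. The function

$$D_z(y)=f(y,z)-f(x,z)-\langle g(x,z),y-x\rangle$$

is convex and nonnegative, and $ED_z(y)\le\Lambda\|y-x\|^2/2$. For a unit vector $e$, convexity gives $\pm\ell\langle g(\theta,z)-g(x,z),e\rangle\le D_z(\theta\pm\ell e)$. Since $g$ is bounded, it follows that

$$E\|g(\theta,z)-g(x,z)\|^2\le C\|\theta-x\| .\tag{16}$$

**Deviation from affine maps.** Let $\varphi$ be a smooth probability density supported in the unit ball. Put $A_\rho(x)=\int\nabla G(x+\rho h)\varphi(h)\,dh$, so that $I\le A_\rho(x)\le\Lambda I$. Define

$$b_\rho(x)^2=\rho^{-2}\int\|G(x+\rho h)-G(x)-\rho A_\rho(x)h\|^2e^{-\|h\|}\,dh .$$

For every bounded set $X$,

$$\sum_{\rho=1,\frac12,\frac14,\dots}\int_Xb_\rho(x)^2\,dx<\infty .\tag{17}$$

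This is the $L^2$ case of Dorronsoro's estimate, and we include the short proof. Replace $G$ by a compactly supported Lipschitz map that agrees with it within distance 1 of $X$. This changes $b_\rho^2$ on $X$ by an amount exponentially small in $1/\rho$.

For fixed $h$, the expression inside the norm is obtained from $G$ by a Fourier multiplier. At frequency $\nu$, its modulus is at most $C(1+\|h\|)^2\min(1,\rho^2\|\nu\|^2)$. Its square, divided by $\rho^2$ and summed over $\rho$, is at most $C(1+\|h\|)^4\|\nu\|^2$. Plancherel's theorem now gives (17).

**Comparison with a linear recursion.** Restrict $w$ to a ball $W$. For large $t$, let $\rho=\rho(t)$ be the dyadic number with $\rho^2\le\gamma_t<4\rho^2$. A tilde will denote an average over $\lfloor t/2\rfloor\le i<t$, with noise indices shifted by one. Define

$$d_t(w)=E\|\tilde\theta-\Phi(w-\tilde\xi^*)\|^2 .$$

Fix any $x$ with $\|w-G(x)\|\le\rho$, so that $\|x-\theta^*\|\le\rho$. Put

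$$A=A_\rho(x),\qquad y^*=x+A^{-1}(w-G(x)),\qquad \psi(y)=G(y)-G(x)-A(y-x).$$

Let $\xi_i^x=g(x,z_i)-Eg(x,z)$. Starting from $Z_{\lfloor t/4\rfloor}=0$, define

$$Z_i=(I-\gamma_iA)Z_{i-1}-\gamma_i\xi_i^x,\qquad y_i=y^*+Z_i .$$

For fixed $x$, the law of $Z_i$ does not depend on $w$. It is a sum of independent centered vectors whose squared bounds add up to $O(\rho^2)$. By Hoeffding's inequality, $Ee^{\|Z_i\|/\rho}\le C$. Both statements also hold for $-A^{-1}\tilde\xi^x$.

The sequence $y_i$ satisfies

$$y_i=y_{i-1}-\gamma_i\big(G(y_{i-1})-w-\psi(y_{i-1})+\xi_i^x\big).$$

Strong monotonicity and the Lipschitz property of $G$, together with (16) and Lemma 7, give

$$E\|\theta_i-y_i\|^2\le(1-\gamma_i/2)E\|\theta_{i-1}-y_{i-1}\|^2+C\gamma_iE\|\psi(y_{i-1})\|^2+C\gamma_i^2\rho .$$

For $i\ge\lfloor t/2\rfloor$, the initial value and the last term contribute $O(\gamma_te^{-t\gamma_t/9}+\gamma_t^{3/2})=o(1/t)$.

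Identity (4) for the linear recursion gives $\tilde y=y'+o(t^{-1/2})$ in $L^2$, where $y'=y^*-A^{-1}\tilde\xi^x$. Since $G(y')=w-\tilde\xi^x+\psi(y')$, we have $\|y'-\Phi(w-\tilde\xi^x)\|\le\|\psi(y')\|$. By (16), $E\|\tilde\xi^x-\tilde\xi^*\|^2=O(\rho/t)$. Altogether,

$$d_t(w)\le\eta_t/t+CE\|\psi(y^*+Z)\|^2 .\tag{18}$$

Here $\eta_t\to0$ does not depend on $w$ or $x$. The law of $Z$ is a mixture of the laws above, so it does not depend on $w$ and satisfies $Ee^{\|Z\|/\rho}\le C$.

**Averaging over $w$.** Fix $x$, and let $w$ be uniform in the ball of radius $\rho$ around $G(x)$. Then $(y^*+Z-x)/\rho$ has density at most

$$C\Pr(\|Z\|/\rho\ge\|h\|-1)\le Ce^{-\|h\|}$$

at $h$. So the last term of (18) has average at most $C\rho^2b_\rho(x)^2$.

Every $w\in W$ belongs to this ball for all $x$ within $\rho/\Lambda$ of $\Phi(w)$. Put $d_t^+=\max(0,d_t-\eta_t/t)$. Integrating over $x$ in the 1-neighborhood $X$ of $\Phi(W)$ gives

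$$\int_Wd_t^+(w)\,dw\le C\gamma_t\int_Xb_{\rho(t)}(x)^2\,dx .$$

Let $t'$ be the last time at which $\rho(t)$ takes a given value. The sum of $\gamma_t/\log t$ over all times with that value is $O(t'\gamma_{t'}/\log t')=O(1)$, by the assumption on the schedule. Therefore (17) implies $\sum_td_t^+(w)/\log t<\infty$ for almost every $w$. By Kronecker's lemma,

$$\sum_{t\le T}d_t(w)=o(\log T).$$

Take such a $w$ at which $\Phi$ is also differentiable. Then $\Phi(w-\tilde\xi^*)=\theta^*-J\tilde\xi^*+o(t^{-1/2})$ in $L^2$. Let

$$v_t=t^{-2}E\Big\|\sum_{i<t}(\Delta_i+J\xi_{i+1}^*)\Big\|^2 .$$

Split the sum at $\lfloor t/2\rfloor$ and use $\|p+p'\|^2\le\frac32\|p\|^2+3\|p'\|^2$. This gives

$$v_t\le\tfrac38v_{\lfloor t/2\rfloor}+Cd_t+o(1/t).$$

Each index occurs at most twice as $\lfloor t/2\rfloor$, so summing over $t$ gives $\sum_{t\le T}v_t=o(\log T)$. By Lemma 8, $E\|\bar\theta_t-\theta_t^*\|^2\le2v_t+o(1/t)$, which completes the proof. ∎
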